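# Reweighting the Bootstrap: A Short Proof of Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The bootstrapping mechanism adds $k$ fictitious copies of every possible value to a dataset and then resamples it. We give a short, self-contained proof of its differential privacy (DP) guarantee. Reweighting just $2k+1$ records turns a smoothed dataset into its neighbor, whatever the other records are. The guarantee then follows from the inequality $e^x\le 1+x+x^2$ for $|x|\le 1$. The proof covers the full parameter range of the original theorem and improves its $\delta$ to $\delta^2/4$.

## 1. Introduction

A synthetic dataset lets analysts work with sensitive information without access to the original records. One of the easiest ways to produce such a dataset is to smooth the data and resample it. *Delving into Bootstrapping for Differential Privacy* (Anonymous, n.d.) calls this procedure the *bootstrapping mechanism*. The main result of that paper, its Theorem 2, gives a range of sample sizes for which the mechanism is $(\epsilon,\delta)$-DP.

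The original proof has three stages. It first derives a uniform bound on sample frequencies from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. It then bounds the privacy loss on the resulting typical set. Finally, it maximizes that bound over two unknown frequencies by a monotonicity argument. We replace these stages with a counting identity and a one-line moment estimate.

Our contributions are as follows: (1) We prove the theorem at full strength, without typical sets, optimization over datasets, divergence bounds or any cited result; (2) We show that the same identity gives the exact value of $\delta$ when the domain has at least three values. The entire proof of the theorem is in Appendix A.

## 2. Related Work

Wasserman and Zhou (2010) established pure DP for sampling from a smoothed histogram, and Anonymous (n.d.) gave the approximate guarantee studied here. A standard way to obtain such guarantees, going back to advanced composition (Dwork et al., 2010), is to bound the mean privacy loss and then apply a concentration inequality. For the present theorem, one could bound the mean by a reverse Pinsker inequality (Sason and Verdú, 2016) and finish with the inequality of Hoeffding (1963). We keep two standard devices from this approach: change of measure (see Steinke, 2022, Lemma 6 and Proposition 7) and exponential moments (Chernoff, 1952). We apply them to a variable whose law does not depend on the data, so its mean is known exactly and needs no estimate.

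Our marking of records is a concrete instance of a known idea, the reduction of a private mechanism to randomized response (Kairouz et al., 2015). Three-component versions appear in the clone analyses of shuffling (Feldman et al., 2020, 2022; Wang et al., 2023, Lemma 4.4). The three-point law of our marks is that of the dominating mechanism of Ghazi and Issa (2023). They derive an exact composition theorem under joint DP and total variation constraints, using Blackwell's theorem on the comparison of experiments.

The closest later work is that of Vithana et al. (2026), who sample from a mixture of a private histogram and a fixed distribution. This class includes the bootstrapping mechanism, and their Theorem 4.1 bounds $\delta$ by a trinomial sum. To reach the explicit theorem below from their result, or from that of Ghazi and Issa, one needs both a reduction to the worst case and a tail estimate. Our simplification is that the fictitious records supply the reduction by counting.

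## 3. Problem Statement

Let $\Sigma$ be a finite domain. Datasets $D,D'\in\Sigma^n$ are adjacent, written $D\sim D'$, if they differ in exactly one entry. Logarithms are natural.

**Definition 1** (DP). *A randomized map $\mathcal M:\Sigma^n\to\Sigma^m$ is $(\epsilon,\delta)$-DP if*

$$P[\mathcal M(D)\in S]\le e^\epsilon P[\mathcal M(D')\in S]+\delta$$

*whenever $D\sim D'$ and $S\subseteq\Sigma^m$.*

We will verify this inequality directly for a mechanism that adds $k$ copies of each value to $D$ and draws $m$ records with replacement. Throughout, we write

$$N=n+k|\Sigma|,\qquad r=\frac{k+1}{k}.$$

## 4. Challenges of a Direct Analysis

Two features of the problem explain why the theorem needs an argument of its own. This section is motivation and is not used in the proofs.

**Pure DP of each draw is not enough.** One draw is $(\log r,0)$-DP, so it is tempting to apply a generic composition theorem. However, randomized response with odds $r$ has the same guarantee, and its mean privacy loss is $(\log r)/(2k+1)$. For $k=2$, the loss of $m$ repetitions concentrates around $0.2\,m\log r$. With $N=100$ and $\gamma=0.05$, the theorem below allows $\epsilon=0.11\,m\log r$ with $\delta\to0$ as $m\to\infty$. A proof must therefore use more than the pure DP guarantee of each draw.

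**The privacy loss depends on the other records.** Suppose that one record changes from $a$ to $b$. Let the remaining smoothed records include $u$ copies of $a$ and $v$ copies of $b$. The mean privacy loss of a draw is then

$$\frac1N\left[(u+1)\log\frac{u+1}{u}-v\log\frac{v+1}{v}\right].$$

A direct analysis must control this expression, or a similar one, for all $u,v\ge k$. In our proof, $u$ and $v$ never appear.

## 5. Bootstrapping Mechanism

We now state the mechanism and its guarantee, explain the idea of the proof, and relate it to exact privacy accounting.

### 5.1. Algorithm and Main Results

For positive integers $k$ and $m$, the mechanism $\mathcal M$ has two steps.

1. Smoothing: Append $k$ copies of every value of $\Sigma$ to $D$. This gives a dataset $\tilde D$ of $N$ records.
2. Bootstrapping: Draw $m$ records of $\tilde D$ independently and uniformly, and release their values $D^*=(x_1^*,\dots,x_m^*)$.

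**Theorem 1** (Anonymous, n.d., Theorem 2). *Let $k\ge1$ and $\epsilon,\delta>0$. Suppose that some $\gamma\in(0,1)$ satisfies*

$$m\ge\frac{2}{\gamma^2}\log\frac2\delta, \tag{1}$$

$$m\le\frac{\epsilon}{\left(\frac1{n+k|\Sigma|}+2\gamma\right)\log\frac{k+1}{k}}. \tag{2}$$

*Then $\mathcal M$ is $(\epsilon,\delta)$-DP.*

The original statement assumes $k\ge2$, which we do not need. Our proof shows that (2) alone implies $(\epsilon,e^{-m\gamma^2})$-DP. Under (1), this additive term is at most $\delta^2/4$.

The idea is to imitate the change of one record from $a$ to $b$ by reweighting. We shrink $k+1$ copies of $a$ to total weight $k$, and we enlarge $k$ copies of $b$ to total weight $k+1$. Table 1 shows an example. The weight of a bootstrap sample is then $r^{-T}$, where $T$ is a random walk with steps in $\{-1,0,1\}$ and drift exactly $1/N$. It remains only to bound the upper tail of this walk. The full proof is in Appendix A.

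*Table 1.* The smoothed dataset for $\Sigma=\{a,b\}$, $D=(a,a,b)$ and $k=2$. The weights total $3$ for $a$ and $4$ for $b$, which are the smoothed counts for $D'=(a,b,b)$.

| Record | $a$ | $a$ | $a$ | $a$ | $b$ | $b$ | $b$ |
|---|---|---|---|---|---|---|---|
| Mark $z$ | $+1$ | $+1$ | $+1$ | $0$ | $-1$ | $-1$ | $0$ |
| Weight $r^{-z}$ | $2/3$ | $2/3$ | $2/3$ | $1$ | $3/2$ | $3/2$ | $1$ |

### 5.2. Connection to Exact Privacy Accounting

The reweighting step loses nothing in the worst case once the domain has three values.

**Proposition 2.** *Let $T$ be a sum of $m$ independent variables, each equal to $1$ with probability $(k+1)/N$, to $-1$ with probability $k/N$, and to $0$ otherwise. For every $\epsilon\ge0$, the mechanism $\mathcal M$ is $(\epsilon,\delta^*)$-DP with*

$$\delta^*=\mathbb E\max\{0,\,1-e^\epsilon r^{-T}\}.$$

*If $|\Sigma|\ge3$, no smaller value is possible.*

Written out, $\delta^*$ is the trinomial sum of Vithana et al. (2026, Theorem 4.1) for uniform noise and mixing weight $k|\Sigma|/N$. The formula is therefore not new. Appendix B derives it from our identity, and the proof of Theorem 1 does not depend on it.

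## 6. Conclusion

The privacy guarantee of the bootstrapping mechanism rests on $2k+1$ records: the one that changes, and the fictitious copies of its old and new values. Reweighting these records reduces the theorem to an elementary estimate for a single random walk.

## References

Anonymous. Delving into bootstrapping for differential privacy. Manuscript submitted to the International Conference on Machine Learning, n.d.

Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

Cynthia Dwork, Guy N. Rothblum, and Salil Vadhan. Boosting and differential privacy. In *IEEE Symposium on Foundations of Computer Science*, pages 51–60, 2010.

Vitaly Feldman, Audra McMillan, and Kunal Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. *arXiv:2012.12803*, 2020.

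Vitaly Feldman, Audra McMillan, and Kunal Talwar. Stronger privacy amplification by shuffling for Rényi and approximate differential privacy. *arXiv:2208.04591*, 2022.

Elena Ghazi and Ibrahim Issa. Total variation meets differential privacy. *arXiv:2311.01553*, 2023.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Peter Kairouz, Sewoong Oh, and Pramod Viswanath. The composition theorem for differential privacy. In *International Conference on Machine Learning*, 2015.

Igal Sason and Sergio Verdú. $f$-divergence inequalities. *IEEE Transactions on Information Theory*, 62(11):5973–6006, 2016.

Thomas Steinke. Composition of differential privacy & privacy amplification by subsampling. *arXiv:2210.00597*, 2022.

Sajani Vithana, Sangwon Jung, Haoyang Hu, Viveck R. Cadambe, Flavio P. Calmon, and Haewon Jeong. Optimal domain-aware privacy mechanisms for synthetic data generation. *arXiv:2607.18021*, 2026.

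Shaowei Wang et al. Privacy amplification via shuffling: Unified, simplified, and tightened. *arXiv:2304.05007*, 2023.

Larry Wasserman and Shuheng Zhou. A statistical framework for differential privacy. *Journal of the American Statistical Association*, 105(489):375–389, 2010.

## A. Proof of Theorem 1

*Proof.* Fix $S\subseteq\Sigma^m$, and let $D'$ arise from $D$ by changing one entry from $a$ to $b\ne a$. Then $\tilde D$ contains at least $k+1$ copies of $a$ and at least $k$ copies of $b$. Mark $k+1$ copies of $a$ with $+1$, mark $k$ copies of $b$ with $-1$, and mark all other records with $0$.

Give a record with mark $z$ the weight $r^{-z}$. The $k+1$ chosen copies of $a$ now weigh $k$ in total, and the $k$ chosen copies of $b$ weigh $k+1$. Hence the total weight of each value in $\tilde D$ equals its count in $\tilde D'$.

Run the mechanism on $D$. Let $Z_j$ be the mark of the $j$th record drawn, and put $T=Z_1+\dots+Z_m$. By the previous paragraph, $\mathbb E\big[r^{-Z_j}\mathbb 1[x_j^*=x]\big]$ is the probability that a draw from $\tilde D'$ has value $x$. Multiplying over the independent draws and summing over the outputs in $S$ gives

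$$\mathbb E\big[r^{-T}\mathbb 1[D^*\in S]\big]=P[\mathcal M(D')\in S]. \tag{3}$$

Put $\tau=m(1/N+2\gamma)$, so that (2) reads $r^\tau\le e^\epsilon$. On the event $T\le\tau$ we have $1\le e^\epsilon r^{-T}$, and so (3) yields

$$P[\mathcal M(D)\in S]\le e^\epsilon P[\mathcal M(D')\in S]+P[T>\tau].$$

The $N$ marks sum to $1$, so $\mathbb EZ_j=1/N$. For $|x|\le1$ we have $e^x\le1+x+x^2\sum_{i\ge2}1/i!\le1+x+x^2$. Since $|\gamma Z_j|\le\gamma<1$, Markov's inequality and independence give

$$P[T>\tau]\le e^{-\gamma\tau}\big(\mathbb Ee^{\gamma Z_1}\big)^m\le e^{-\gamma\tau}\Big(1+\frac\gamma N+\gamma^2\Big)^m\le e^{-\gamma\tau+m\gamma/N+m\gamma^2}=e^{-m\gamma^2}.$$

By (1), $e^{-m\gamma^2}\le e^{-m\gamma^2/2}\le\delta/2<\delta$. □

## B. Proof of Proposition 2

*Proof.* For every adjacent pair, the sum $T$ in Appendix A has the stated law. Identity (3) uses neither (1) nor (2), and it gives

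$$P[\mathcal M(D)\in S]-e^\epsilon P[\mathcal M(D')\in S]=\mathbb E\big[(1-e^\epsilon r^{-T})\,\mathbb 1[D^*\in S]\big]\le\delta^*.$$

If $a,b,c\in\Sigma$ are distinct, take $D=(a,c,\dots,c)$ and $D'=(b,c,\dots,c)$. Every copy of $a$ in $\tilde D$ then has mark $+1$, and every copy of $b$ has mark $-1$. Thus $T$ is a function of $D^*$, and the set $S$ of outputs with $r^T>e^\epsilon$ attains equality. □
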